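\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the monotonicity of the HSIC\\ for models with correlated inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larsen and Alexanderian proved that, for products of augmented Gaussian kernels, the Hilbert--Schmidt Independence Criterion (HSIC) between a group of inputs and a model output cannot decrease when the group is enlarged. The inputs may be dependent, and all variables may take values in separable Hilbert spaces. We prove this theorem in full by taking the expectation of one pointwise identity, which shows that adding an input increases the HSIC by a squared norm. The argument requires no description of the feature spaces of the augmented kernels or of their products. We also show that the property of the kernels on which it rests is necessary, and we write the first-order and total HSIC sensitivity indices as sums of nonnegative terms.
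\end{abstract}

\section{Introduction}

Consider a model
\begin{equation}
Y=f(X),\qquad X=(X_1,\dots,X_p),
\end{equation}
whose inputs and output take values in real separable Hilbert spaces, and whose inputs may depend on one another. Global sensitivity analysis seeks to measure how strongly each group $X_A=(X_i)_{i\in A}$ affects $Y$. Da Veiga~\cite{DaVeiga15} proposed using the Hilbert--Schmidt Independence Criterion (HSIC) of Gretton et al.~\cite{Gretton05} for this purpose. The resulting scores can be read as shares of a total if they are \emph{monotone under marginalization}:
\begin{equation}\label{eq:goal}
\HSIC(X_A,Y)\le \HSIC(X_B,Y)\qquad\text{for } A\subseteq B\subseteq\{1,\dots,p\}.
\end{equation}

Larsen and Alexanderian~\cite[Theorem 3.7]{LA26} established \eqref{eq:goal} for products of augmented Gaussian kernels, and theirs is the only proof we know of in this generality. They split the reproducing kernel Hilbert space (RKHS) of each augmented kernel orthogonally into constants and mean-zero functions, following~\cite{Durrande13}, and identify the RKHS of a product kernel with a tensor product. This yields a norm-one embedding of the RKHS for $X_A$ into the RKHS for $X_B$. They then verify that the adjoint of the embedding carries one cross-covariance operator to the other, and bound the Hilbert--Schmidt norm of the composition.

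Several earlier works use algebra close to ours. For independent inputs, Da Veiga~\cite[Theorem 4]{DaVeiga21} decomposed the HSIC for kernels $\prod_i(1+\kappa_i)$ with centered $\kappa_i$, and Sarazin et al.~\cite{Sarazin22} treated the total-order term of this decomposition as an HSIC with a modified kernel. For dependent Euclidean vectors, B\"ottcher, Keller-Ressel, and Schilling~\cite[Corollary 3.12]{BKS19} expanded the expectation of such a product into nonnegative terms, which they defined through characteristic functions; see also~\cite{CZ19}. Norms of expected tensor products of centered features are the basis of the interaction test of Sejdinovic, Gretton, and Bergsma~\cite{SGB13}. Mohammadi, Chau, and Muandet~\cite{MCM25} used the factorization $k_{A\cup\{j\}}-k_A=(k_j-1)k_A$ of product kernels to compute Shapley values, including those of the empirical HSIC.

Our observation is that this factorization, written in terms of features, turns into Pythagoras' identity when expectations are taken. The tools are standard. What is gained is that none of the steps of~\cite{LA26} listed above is needed, and neither is an expansion over subsets or a Mercer or Fourier representation.

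This article contributes:
\begin{itemize}
\item a short, self-contained proof of \eqref{eq:goal} in the full setting of~\cite{LA26}, with an exact formula for the gain from adding an input (see Section~\ref{sec:proof});
\item a converse, showing that the kernel property used in the proof is necessary (see Section~\ref{sec:converse});
\item a decomposition of the first-order and total HSIC sensitivity indices into nonnegative terms, valid for dependent inputs (see Section~\ref{sec:indices}).
\end{itemize}
The last two items are complements and play no part in the proof of \eqref{eq:goal}.

\section{Mathematical Preliminaries}\label{sec:prelim}

This section fixes notation and records three elementary identities, \eqref{eq:trick}--\eqref{eq:copy}. All Hilbert spaces are real and separable, and expectations of vectors are Bochner integrals.

\subsection{Kernels and feature maps}

A \emph{kernel} on a Hilbert space $D$ is a symmetric function $k:D\times D\to\bR$ whose Gram matrices are positive semidefinite. By the Moore--Aronszajn theorem~\cite{Aronszajn50}, $k$ has a unique RKHS $\cH_k$. This space is the closed span of the features $\Phi_k(x):=k(x,\cdot)$, and
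\begin{equation}\label{eq:trick}
\ip{\Phi_k(x)}{\Phi_k(x')}=k(x,x').
\end{equation}
Every kernel in this article is bounded and continuous. By \eqref{eq:trick}, $\Phi_k$ is then bounded and continuous, and so $\cH_k$ is separable.

For vectors $a\in\cF$ and $b\in\cG$ in two Hilbert spaces, $a\otimes b$ denotes the rank-one operator $h\mapsto\ip{b}{h}a$. It belongs to the Hilbert space of Hilbert--Schmidt operators from $\cG$ to $\cF$, whose inner product is $\ip{S}{T}=\sum_n\ip{Se_n}{Te_n}$ for any orthonormal basis $(e_n)$ of $\cG$. Parseval's identity gives
\begin{equation}\label{eq:rankone}
\ip{a\otimes b}{a'\otimes b'}=\ip{a}{a'}\ip{b}{b'}.
\end{equation}

Finally, if $Z$ is a bounded random vector in a Hilbert space and $Z'$ is an independent copy, then integrating first in $Z$ and then in $Z'$ gives
\begin{equation}\label{eq:copy}
\bE\ip{Z}{Z'}=\|\bE Z\|^2.
\end{equation}

\subsection{The model and its HSIC}

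Let $X_1,\dots,X_p,Y$ be random variables with values in Hilbert spaces $\cX_1,\dots,\cX_p,\cY$. Their joint law is arbitrary. Throughout, $(X',Y')$ is an independent copy of $(X,Y)$, and a prime on a function of $(X,Y)$ means that it is evaluated at $(X',Y')$.

Given a kernel $\ell$ on $\cY$, we write
\[
V:=\Phi_\ell(Y)-\bE\Phi_\ell(Y)
\]
for the centered output feature.

\begin{definition}[\cite{Gretton05}]\label{def:hsic}
Let $k_A$ be a kernel on $\cX_A:=\prod_{i\in A}\cX_i$ with feature map $\Phi_A$. The cross-covariance operator and the HSIC of $X_A$ and $Y$ are
\[
C_{X_AY}:=\bE\bigl[(\Phi_A(X_A)-\bE\Phi_A(X_A))\otimes V\bigr],
\qquad
\HSIC(X_A,Y):=\|C_{X_AY}\|_{HS}^2 .
\]
\end{definition}

For $A=\emptyset$, the space $\cX_A$ is a single point and its kernel is $1$. Each random vector that we average is a bounded continuous function of $(X,Y)$, so all expectations below exist.

\section{Monotonicity under marginalization}\label{sec:mono}

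We first put the augmented kernels in a convenient form. We then prove the theorem, and finally show that this form cannot be dispensed with.

\subsection{Augmented kernels}

\begin{definition}[{\cite[Definitions 3.2 and 3.5]{LA26}}]
Let $k(s,t)=\exp(-\|s-t\|^2/2\sigma^2)$ be a Gaussian kernel on a Hilbert space $D$, and let $\bP$ be a Borel probability measure on $D$. The \emph{augmented Gaussian kernel} is
\[
k^*(s,t):=1+k(s,t)-\int k(s,r)\,\bP(dr)-\int k(t,r)\,\bP(dr)+\iint k(r,r')\,\bP(dr)\,\bP(dr').
\]
\end{definition}

Let $u(s):=\Phi_k(s)-\int\Phi_k\,d\bP$, a bounded continuous map into $\cH_k$. Expanding $\ip{u(s)}{u(t)}$ by \eqref{eq:trick} produces the last four terms of the definition, so
\begin{equation}\label{eq:oneplus}
k^*(s,t)=1+\ip{u(s)}{u(t)}.
\end{equation}
In particular, $k^*$ is a bounded continuous kernel. By \eqref{eq:trick} and \eqref{eq:rankone}, a product of kernels is an inner product of features, and hence a kernel. The HSIC in the next theorem is therefore well defined.

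\subsection{Proving monotonicity}\label{sec:proof}

\begin{theorem}[{\cite[Theorem 3.7]{LA26}}]\label{thm:mono}
Let $\cX_1,\dots,\cX_p,\cY$ be separable Hilbert spaces with Borel probability measures $\bP_1,\dots,\bP_p,\bP_Y$, and let $k_1^*,\dots,k_p^*,k_Y^*$ be the corresponding augmented Gaussian kernels, with arbitrary bandwidths. Equip each $\cX_A$ with $k_A^*:=\prod_{i\in A}k_i^*$, and equip $\cY$ with $\ell=k_Y^*$. Then, for any joint law of $(X,Y)$ and all $A\subseteq B\subseteq\{1,\dots,p\}$,
\[
\HSIC(X_A,Y)\le\HSIC(X_B,Y).
\]
\end{theorem}

\begin{proof}
For each index set $S$, put $W_S:=\Phi_S(X_S)\otimes V$. Since $\bE V=0$, the constant vector $\bE\Phi_S(X_S)$ contributes nothing in Definition~\ref{def:hsic}, and thus $C_{X_SY}=\bE W_S$.

Adding one index at a time, we may assume that $B=A\cup\{j\}$ with $j\notin A$. Let $U_j:=u_j(X_j)$, where $u_j$ is the map in \eqref{eq:oneplus} for $k_j^*$. By \eqref{eq:trick}, \eqref{eq:rankone}, and \eqref{eq:oneplus},
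\begin{align*}
\ip{W_B}{W_B'}
&=\bigl(1+\ip{U_j}{U_j'}\bigr)\,k_A^*(X_A,X_A')\,\ip{V}{V'}\\
&=\ip{W_A}{W_A'}+\ip{U_j\otimes W_A}{U_j'\otimes W_A'}.
\end{align*}
Taking expectations and applying \eqref{eq:copy} to $W_B$, $W_A$, and $U_j\otimes W_A$, we obtain
\begin{equation}\label{eq:pyth}
\HSIC(X_B,Y)=\HSIC(X_A,Y)+\bigl\|\bE[U_j\otimes W_A]\bigr\|^2 .
\end{equation}
The last term is nonnegative.
\end{proof}

\paragraph{Remark.}
The proof uses nothing about the input kernels beyond \eqref{eq:oneplus}. It therefore applies to any bounded continuous output kernel, and to any bounded continuous input kernels $k_i$ for which $k_i-1$ is a kernel: take $u_i=\Phi_{k_i-1}$. The measure $\bP_i$ need not be the law of $X_i$, and no kernel needs to be characteristic.

\subsection{Necessity of the kernel condition}\label{sec:converse}

The identity $C_{X_AY}=\bE W_A$ holds for any choice of kernels. Together with \eqref{eq:trick}--\eqref{eq:copy}, it gives the familiar formula
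\begin{equation}\label{eq:formula}
\HSIC(X_A,Y)=\bE\bigl[k_A(X_A,X_A')\,\ip{V}{V'}\bigr].
\end{equation}
We use it to show that the condition in the preceding remark is sharp, already for two inputs.

\begin{proposition}\label{prop:converse}
Fix bounded continuous kernels $k_1,k_2,\ell$ on $\cX_1,\cX_2,\cY$, with $k_1$ and $\ell$ nonconstant, and equip $\cX_1\times\cX_2$ with the product kernel $k_1k_2$. Then
\[
\HSIC(X_1,Y)\le\HSIC((X_1,X_2),Y)
\]
holds for every input law and every model $Y=f(X_1,X_2)$ if and only if $k_2-1$ is a kernel.
\end{proposition}

\begin{proof}
If $k_2-1$ is a kernel, the derivation of \eqref{eq:pyth} applies with $A=\{1\}$, $j=2$, and $u_2=\Phi_{k_2-1}$.

For the converse, note that a nonconstant kernel has a nonconstant feature map. We may thus choose $a_{\pm1}\in\cX_1$ and $y_{\pm1}\in\cY$ such that
\[
h:=\tfrac12\bigl(\Phi_{k_1}(a_1)-\Phi_{k_1}(a_{-1})\bigr)\neq0,
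\qquad
v:=\tfrac12\bigl(\Phi_\ell(y_1)-\Phi_\ell(y_{-1})\bigr)\neq0 .
\]
Take distinct points $t_1,\dots,t_n\in\cX_2$ and nonzero reals $c_1,\dots,c_n$, scaled so that $\sum_r|c_r|=1$. Let $R$ equal $r$ with probability $|c_r|$, let $\varepsilon$ be an independent uniform sign, and set
\[
X_1=a_\varepsilon,\qquad X_2=t_R,\qquad Y=y_\delta,\quad\text{where }\delta:=\varepsilon\sgn(c_R).
\]
Then $Y$ is a function of $(X_1,X_2)$. The sign $\delta$ is uniform, so $V=\delta v$. Moreover, $\bE[\varepsilon\varepsilon'k_1(X_1,X_1')]=\|h\|^2$ by \eqref{eq:trick} and \eqref{eq:copy}. Since $(\varepsilon,\varepsilon')$ is independent of $(R,R')$, formula \eqref{eq:formula} yields
\[
\HSIC((X_1,X_2),Y)-\HSIC(X_1,Y)
=\|h\|^2\|v\|^2\sum_{r,s=1}^n c_rc_s\bigl(k_2(t_r,t_s)-1\bigr).
\]
If the left-hand side is always nonnegative, then $k_2-1$ is positive semidefinite.
\end{proof}

For a Gaussian kernel $k_2$ without augmentation, the choice $n=2$ and $c_1=c_2=\frac12$ makes the last sum equal to $\frac12(k_2(t_1,t_2)-1)<0$. Monotonicity then fails even though the two inputs are independent.

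\section{Consequences for the first-order and total HSIC sensitivity indices}\label{sec:indices}

We return to the setting of Theorem~\ref{thm:mono} and assume that $\HSIC(X,Y)>0$. The indices studied in~\cite{LA26} are
\[
\mathbb{F}_A(Y):=\frac{\HSIC(X_A,Y)}{\HSIC(X,Y)},
\qquad
\mathbb{T}_A(Y):=1-\frac{\HSIC(X_{\sim A},Y)}{\HSIC(X,Y)},
\]
where $X_{\sim A}=(X_i)_{i\notin A}$. Larsen and Alexanderian~\cite[Section 6]{LA26} raise the problem of splitting the total indices into components when the inputs are dependent. Formula \eqref{eq:formula} provides one such splitting. For $S\subseteq\{1,\dots,p\}$, define
\[
D_S:=\bE\Bigl[\ip{V}{V'}\prod_{i\in S}\ip{U_i}{U_i'}\Bigr].
\]

\begin{corollary}\label{cor:decomp}
We have $D_\emptyset=0$ and $D_S\ge0$ for all $S$. For every $A$, we have $\HSIC(X_A,Y)=\sum_{S\subseteq A}D_S$, and hence
\[
\mathbb{F}_A(Y)=\frac{\sum_{S\subseteq A}D_S}{\sum_S D_S},
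\qquad
\mathbb{T}_A(Y)=\frac{\sum_{S\cap A\neq\emptyset}D_S}{\sum_S D_S}.
\]
In particular, $0\le\mathbb{F}_A(Y)\le\mathbb{T}_A(Y)\le1$.
\end{corollary}

\begin{proof}
For $S=\{i_1,\dots,i_m\}$, identities \eqref{eq:rankone} and \eqref{eq:copy} give
\[
D_S=\bigl\|\bE\bigl[U_{i_1}\otimes(\cdots\otimes(U_{i_m}\otimes V))\bigr]\bigr\|^2\ge0,
\]
and $D_\emptyset=\|\bE V\|^2=0$. Expanding $k_A^*(X_A,X_A')=\prod_{i\in A}(1+\ip{U_i}{U_i'})$ in \eqref{eq:formula} gives the stated sums. The inequality $\mathbb{F}_A(Y)\le\mathbb{T}_A(Y)$ holds because every nonempty subset of $A$ meets $A$.
\end{proof}

\paragraph{Remark.}
Suppose that each $\bP_i$ is the law of $X_i$. For independent inputs, the $D_S$ are the HSIC-ANOVA terms of~\cite{DaVeiga21}. For Euclidean variables, $D_S$ is the squared distance multivariance of $(X_i)_{i\in S}$ and $Y$, with each distance taken to be one minus a Gaussian kernel, and the decomposition can also be read off from~\cite[Corollary 3.12]{BKS19}.

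\section{Conclusions}

The monotonicity theorem of~\cite{LA26} follows from the fact that an augmented kernel is one plus an inner product. When an input is added, the constant reproduces the previous HSIC and the inner product contributes a squared norm. By Proposition~\ref{prop:converse}, this form is also necessary if fixed kernels are to give monotonicity for all models and input laws.

For dependent inputs, the components $D_S$ of Corollary~\ref{cor:decomp} reflect both interactions in the model and dependence among the inputs. We have not attempted to separate these two effects.

\end{document}
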